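# Second-Order Splitting Is Optimal for Quantum Simulation Without Time Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $K$ unknown Hamiltonians can be run forward in time, and that we wish to simulate their sum. Product formulas with non-negative steps cannot exceed order two, but this classical barrier does not cover algorithms with ancillas, measurements or coherent control. We prove that it holds for all of them. In large dimension, simulating time $t$ to error $\varepsilon$ takes $\Theta((Kt)^{3/2}\varepsilon^{-1/2})$ forward queries, whereas time reversal allows a cost that is nearly linear in $t$ and polylogarithmic in $1/\varepsilon$. The proof gives one energy of a hidden qubit a complex value, which turns the qubit into the damped oscillator used to study mini-batch Hamiltonian samplers. The same method determines the optimal length of forward product formulas in all three parameters. It also gives the largest possible gap between continuous and discrete quantum control: every continuous-time algorithm of duration $t$ can be run with $\mathcal O(t^{3/2})$ forward queries, and an explicit decision problem needs that many.

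## 1 INTRODUCTION

Operator splitting approximates the flow of a sum of generators by alternating the flows of its terms. In quantum simulation, the goal is to implement

$$e^{-itH},\qquad H=H_1+\dots+H_K,\qquad \|H_k\|\le 1, \tag{1}$$

from the evolutions $e^{-i\tau H_k}$. We write $\lambda=Kt$. If negative $\tau$ is allowed, there are product formulas of every order (Suzuki, 1991), and $\mathcal O(\lambda\,\mathrm{polylog}(\lambda/\varepsilon))$ controlled evolutions suffice for error $\varepsilon$ (Gilyén et al., 2019).

An unknown physical system, however, can usually be run only forward. With non-negative steps, neither product formulas nor their convex combinations exceed order two (Sheng, 1989; Suzuki, 1991), which corresponds to a cost $t^{3/2}\varepsilon^{-1/2}$ for fixed $K$. These results concern the Taylor coefficients of one family of schemes, and a quantum computer can do much more. For example, it can form signed combinations of forward products, which have arbitrarily high order (Childs and Wiebe, 2012). The known ways of doing so either fail with some probability, use inverse evolutions, or return only expectation values (Faehrmann et al., 2022). To our knowledge, it has remained open whether *any* algorithm can improve on second-order splitting without time reversal.

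A closely related question is whether continuous control is stronger than discrete control. Mochon (2007) raised it for Hamiltonian oracles. When the Hamiltonian encodes a bit string, the two models are equivalent (Cleve et al., 2009; Lee et al., 2011), but such oracles are easy to reverse. The question returns in Hamiltonian learning and certification, where one evolves an unknown Hamiltonian minus a known one (Dutkiewicz et al., 2024), often by second-order splitting (Bluhm et al., 2026). Very short steps can be avoided for local or sparse Hamiltonians (Bakshi et al., 2024; Shin et al., 2026; Shin and Tong, 2026). We are not aware of an answer for general Hamiltonians.

Recent lower bounds do not decide these questions. Tang and Wright (2025) show that amplitude amplification and estimation need inverses. Allen et al. (2026) and Escudero Gutiérrez et al. (2026) bound the *total evolution time* of forward-only testers, a resource that splitting already preserves. Zlokapa et al. (2026) prove tight simulation bounds in models that admit high-order formulas, where the cost for fixed $K$ is nearly linear in $t$.

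Our question is motivated by the analysis of stochastic-gradient samplers by Franzese et al. (2022). They treat mini-batching as a randomly ordered splitting of a generator, and they identify a bottleneck of order two. Their toy example is an oscillator with friction on the momentum, in which the error persists even when each batch is integrated exactly. This locates the obstruction in the access to one term at a time, regardless of the integrator. The same oscillator appears in our query lower bound, hidden inside a quantum simulation problem.

Our main contribution (Section 3) is that the forward query complexity of (1) is $\Theta(\lambda^{3/2}\varepsilon^{-1/2})$. The lower bound allows unlimited workspace and superpositions of terms and durations. We also show that the best forward product formula is, up to a constant factor, one of the two usual mini-batch schemes: random reshuffling or sampling with replacement.

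Our second contribution (Section 4) is that the worst-case cost of discretizing a continuous-time algorithm of duration $t$ is $\Theta(t^{3/2})$ forward queries, already for decision problems. The equivalence of the two query models therefore fails for general Hamiltonians.

## 2 SIMULATION FROM FORWARD EVOLUTIONS

The terms in (1) are Hermitian matrices on $\mathbb C^D$. Their generators are $\mathcal L_k=-i[H_k,\cdot\,]$, and $\mathcal L=\sum_k\mathcal L_k$. Inner products are linear in the second argument. The letters $c,C$ denote positive absolute constants that may change from line to line, and all implied constants are absolute.

### 2.1 Access model

**Definition 1.** A *forward algorithm* acts on $\mathbb C^D\otimes\mathcal W$, where the workspace $\mathcal W$ is a separable Hilbert space that starts in a fixed unit vector $\omega$. A *query* is a unitary

$$O=\sum_{k,\tau}e^{-i\tau H_k}\otimes\Pi_{k,\tau}. \tag{2}$$

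The sum runs over finitely many pairs with $\tau\ge0$, and the $\Pi_{k,\tau}$ are orthogonal projectors that sum to the identity. An algorithm with $q$ queries applies $V_qO_q\cdots V_1O_1V_0$. The unitaries $V_j$, and the durations and projectors of each query, are arbitrary but do not depend on $H_1,\dots,H_K$.

The value $\tau=0$ provides controlled evolutions. Random choices and adaptive measurements are included by deferring measurement. There is no limit on the durations or on the number of gates.

Discarding the workspace gives a channel $\Phi$. The algorithm *has error $\varepsilon$* if $\|\Phi-e^{t\mathcal L}\|_\diamond\le\varepsilon$ for all terms of norm at most one. Our lower bounds use only the consequence

$$\|\Phi(Y)-e^{t\mathcal L}(Y)\|_1\le\varepsilon\|Y\|_1\quad\text{for every matrix }Y. \tag{3}$$

**Definition 2.** A *forward product formula* of length $q$ is a channel $\mathbb E[e^{\tau_q\mathcal L_{k_q}}\cdots e^{\tau_1\mathcal L_{k_1}}]$. The schedule $(k_j,\tau_j)_{j\le q}$ has $\tau_j\ge0$ and is drawn from any distribution that does not depend on the terms.

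### 2.2 Splitting schemes

Three known schemes provide the upper bounds.

*Sampling with replacement* draws an independent uniform term at each step (Campbell, 2019).

*Random reshuffling* sweeps through all terms in a fresh uniform order. Each order is as likely as its reverse, so the leading commutators cancel on average (Zhang, 2012; Childs et al., 2019; Franzese et al., 2022).

*Coherent splitting* queries all terms in uniform superposition and reflects about that superposition between queries. Constructions of this kind appear in Dizaji et al. (2024).

**Proposition 1.** *Let $\lambda\ge1$ and $0<\varepsilon\le1$. Error $\varepsilon$ is achieved by*

1. *sampling with replacement, with $\mathcal O(\lambda^2/\varepsilon)$ queries;*
2. *random reshuffling, with $\mathcal O(K^{1/2}\lambda^{3/2}\varepsilon^{-1/2})$ queries, provided that $K\le\lambda/\varepsilon$;*
3. *coherent splitting, with $\mathcal O(\lambda^{3/2}\varepsilon^{-1/2})$ queries.*

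We claim no novelty for these bounds. Short proofs are included in Appendix A.

## 3 THE BOTTLENECK AS A QUERY LOWER BOUND

Our main result states that coherent splitting cannot be improved. In this section, $\varepsilon_0>0$ is a sufficiently small absolute constant.

**Theorem 1.** *Let $K\ge2$, $\lambda=Kt\ge1$, $0<\varepsilon\le\varepsilon_0$ and $D\ge12(\lambda/\varepsilon)^3$. The least number of queries of a forward algorithm with error $\varepsilon$ is*

$$\Theta\big(\lambda^{3/2}\varepsilon^{-1/2}\big).$$

*For $K=2$, the lower bound holds even if $H_2$ is a suitable fixed matrix that is known to the algorithm, and only queries to $H_1$ are counted.*

Appendix C.1 contains the proof. For two terms, the theorem says that ordinary Strang splitting is optimal among all forward algorithms. The last statement says that it is also the optimal way to subtract a known Hamiltonian from an unknown one, in the worst case.

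The mechanism is visible on one qubit. Let $X$ be the Pauli matrix, let $P=|1\rangle\langle1|$, and consider the two terms

$$H_\pm=\pm X+zP+yI .$$

Their sum has the eigenvector $|0\rangle$, with an eigenvalue that does not depend on $z$. An accurate algorithm must therefore return $|0\rangle$ with an amplitude that is almost independent of $z\in[-1,1]$.

Since all durations are non-negative, this amplitude is holomorphic and bounded by one in the lower half-plane. We show that it must then keep almost the same value at $z=-i$. At that point each term generates a damped oscillator, with $|0\rangle$ as position and $|1\rangle$ as momentum. A query of duration $\tau\le1$ dissipates at least a fraction $c\tau^3$ of the squared norm, *whatever the state*, so intermediate gates cannot prevent the loss.

Reproducing the phase due to $y$ requires durations that add up to about $\lambda$. With $q$ queries, the loss is then at least of order $q(\lambda/q)^3$, and it must be $\mathcal O(\varepsilon)$. The full proof hides the qubit among many others to obtain a phase reference, and handles superposed durations through operator inequalities.

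Product formulas must pay more when there are many terms.

**Theorem 2.** *Let $K\ge2$, $\lambda\ge1$, $0<\varepsilon\le\varepsilon_0$ and $D\ge K+2$. The least length of a forward product formula with error $\varepsilon$ is*

$$\Theta\Big(\min\big\{K^{1/2}\lambda^{3/2}\varepsilon^{-1/2},\ \lambda^2\varepsilon^{-1}\big\}\Big).$$

The proof is given in Appendix C.2. Random reshuffling is thus optimal for $K\le\lambda/\varepsilon$, and sampling with replacement is optimal for larger $K$. No choice of orderings, unequal steps or correlations between sweeps gains more than a constant factor. For the optimality of sampling with replacement in other models with very many terms, see Zlokapa et al. (2026).

*Remark:* Suppose that the $\mathcal L_k$ are Lindblad generators with $\|\mathcal L_k\|_\diamond\le2$, accessed through the channels $e^{\tau\mathcal L_k}$. Both lower bounds still apply, since Hamiltonian generators are a special case. The first two bounds of Proposition 1 also apply, since their proofs use only contractivity (see also David et al., 2024). Hence Theorem 2 holds for open systems, and for fixed $K$ random reshuffling is optimal among all black-box algorithms.

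**On the scope of the lower bounds.** Some condition on $D$ is necessary in Theorem 1, because an unknown unitary can be inverted with $\mathcal O(D^2)$ forward calls (Chen et al., 2024). Our condition requires only $\mathcal O(\log(\lambda/\varepsilon))$ qubits. The theorems concern algorithms that output the evolved state, with any failure probability counted as error. They do not restrict classical extrapolation of expectation values.

## 4 CONNECTIONS WITH CONTINUOUS-TIME ALGORITHMS

We now consider a single unknown Hamiltonian $H$. A *continuous-time algorithm* of duration $t$ evolves a fixed unit vector $\psi_0\in\mathbb C^D\otimes\mathcal W$ according to

$$i\psi'(s)=\big(H\otimes\Pi+A(s)\big)\psi(s),\qquad 0\le s\le t. \tag{4}$$

The projector $\Pi$ and the control $A(s)$ do not depend on $H$. The control is self-adjoint, bounded and piecewise norm-continuous, and its norm may be arbitrarily large.

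The usual error bound for Strang splitting grows with the norm of the control. Sampling random times in the interaction picture avoids this, at a cost of $\mathcal O(t^2)$ queries for constant error (Berry et al., 2020). We first lower this exponent, using the catalyst construction of Belovs and Yolcu (2023).

**Theorem 3.** *Let $t\ge1$ and $0<\delta<1$. For every continuous-time algorithm of duration $t$, there is a forward algorithm with $\mathcal O(t^{3/2}\delta^{-5/2})$ queries that, for all $\|H\|\le1$, prepares $\psi(t)$ together with a fixed ancilla state, within distance $\delta$.*

This is proved in Appendix D.1. To see that the exponent is sharp, consider the following *defect detection* problem on $\mathbb C^2\otimes\mathbb C^M$, with $M\ge4$. One must decide, with success probability $2/3$ on every input, whether

$$H=X\otimes I\qquad\text{or}\qquad H=X\otimes I+(I+zP)\otimes|m\rangle\langle m| \tag{5}$$

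for some unknown $m\in\{1,\dots,M\}$ and $z\in[-1,1]$. Dividing by three restores the normalization $\|H\|\le1$. The *total evolution time* of a forward algorithm is the sum, over its queries, of the largest duration in each.

**Theorem 4.** *There is an absolute constant $\theta_0\in(0,1]$ such that defect detection has the following properties.*

1. *A continuous-time algorithm with a constant control of norm at most two solves it in time $\mathcal O(M^{1/2})$.*
2. *Its forward query complexity is $\Theta(M^{3/4})$.*
3. *If every non-zero duration must be at least $\theta\in(0,\theta_0]$, the least total evolution time is $\Theta(M^{1/2}+M\theta^2)$.*

Appendix D.2 contains the proof. The third statement gives the price of limited time resolution. To reach the optimal total time $t\asymp M^{1/2}$, an algorithm must use evolutions of duration $\mathcal O(t^{-1/2})$, which is the step size of second-order splitting.

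## 5 CONCLUSIONS

The order-two bottleneck of forward splitting is a property of the black-box simulation problem itself. Ancillas, measurements and coherent control can improve the dependence on the number of terms, but they cannot improve the scaling $t^{3/2}\varepsilon^{-1/2}$. The same exponent $3/2$ is the largest gap between continuous and discrete control of a Hamiltonian that cannot be reversed.

These are worst-case query bounds. Structured Hamiltonians can be easier, and Theorem 3 gives no bound on the number of gates. We also leave open the exact dependence on $K$ for algorithms that have ancillas but must choose the index $k$ classically. It lies between the bounds of Theorems 1 and 2.

## A ADDITIONAL DERIVATIONS FOR SECTION 2

We prove Proposition 1. Each $\mathcal L_k$ has diamond norm at most two. Channels are contractions, so the errors of successive steps add.

**Sampling with replacement.** Take $q\ge\lambda$ steps of duration $\tau=\lambda/q$. The maps $K^{-1}\sum_ke^{\tau\mathcal L_k}$ and $e^{\tau\mathcal L/K}$ agree to first order. The total error is therefore at most $Cq\tau^2=C\lambda^2/q$.

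**Random reshuffling.** We follow the counting argument of Childs et al. (2019). Expand $\mathbb E_\pi[e^{\eta\mathcal L_{\pi_K}}\cdots e^{\eta\mathcal L_{\pi_1}}]$ and $e^{\eta\mathcal L}$ into words in the letters $\eta\mathcal L_k$. In both expansions, the coefficients of the words of length $n$ are non-negative and sum to $K^n/n!$. A word has coefficient $1/n!$ in both if its letters are distinct or if $n\le2$. At most $\binom n2K^{n-1}$ words have a repeated letter. For $K\eta\le1$, the error of one sweep is thus at most

$$\sum_{n\ge3}(2\eta)^n\,\frac{2\binom n2K^{n-1}}{n!}=4K\eta^2\big(e^{2K\eta}-1\big)\le CK^2\eta^3 .$$

Use $r=\lceil C_1(\lambda^3/(K\varepsilon))^{1/2}\rceil$ sweeps with $\eta=t/r$, where $C_1\ge1$. Since $K\le\lambda/\varepsilon$, we have $r\ge\lambda$, so $K\eta\le1$. The total error is at most $C\lambda^3/(Kr^2)$, which is at most $\varepsilon$ for large $C_1$. The length is $Kr$.

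**Coherent splitting.** For Hermitian $A,B$ and $\eta\ge0$, the Strang bound (see Childs et al., 2021) reads

$$\big\|e^{-i\eta A/2}e^{-i\eta B}e^{-i\eta A/2}-e^{-i\eta(A+B)}\big\|\le C\eta^3(\|A\|+\|B\|)^3. \tag{6}$$

Let $\xi$ be the uniform unit vector in $\mathbb C^K$, and set

$$J=I\otimes(2\xi\xi^\dagger-I),\qquad A=\sum_kH_k\otimes|k\rangle\langle k|,\qquad B=JAJ .$$

A forward evolution under $A$ or $B$ costs one query. Moreover, $(A+B)(\psi\otimes\xi)=(2/K)H\psi\otimes\xi$, so it suffices to evolve under $A+B$ for time $\lambda/2$. By (6), $r$ steps have error at most $C\lambda^3/r^2$, and they use $2r+1$ queries. ∎

## B TOY EXAMPLE

This appendix contains the two lemmas on which the lower bounds rest.

### B.1 Dissipation in one exact step

For $\sigma=\pm1$, let $E_\tau=\exp(-i\tau(\sigma X-iP))$. Writing the evolving state as $u|0\rangle-iw|1\rangle$ gives

$$u'=-\sigma w,\qquad w'=\sigma u-w .$$

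For $\sigma=-1$, this is the drift of the toy model of Franzese et al. (2022), with unit friction and unit variance. Differentiating $E_s^\dagger E_s$ gives their identity for the covariance of one exact step, in the form

$$I-E_\tau^\dagger E_\tau=2\int_0^\tau E_s^\dagger PE_s\,ds. \tag{7}$$

The cubic growth of this matrix is a standard feature of hypocoercive systems (Achleitner et al., 2023). We give a direct proof.

**Lemma 1.** *With $c_0=1/4608$, we have $I-E_\tau^\dagger E_\tau\succeq c_0\min(\tau,1)^3I$ for all $\tau\ge0$ and both signs of $\sigma$.*

*Proof.* Take an initial condition with $|u_0|^2+|w_0|^2=1$, and first let $\tau\le1/4$. By (7), the norm does not increase. Since $w''=-\sigma u$, we have

$$w(s)=w_0+sw_1+\varrho(s),\qquad w_1=\sigma u_0-w_0,\qquad|\varrho(s)|\le s^2/2 .$$

Put $b=w_0+\tau w_1/2$. Both $|w_0|$ and $|u_0|=|w_0+w_1|$ are at most $|b|+|w_1|$. Hence $|b|^2+|w_1|^2\ge1/4$, and

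$$\int_0^\tau|w_0+sw_1|^2ds=\tau|b|^2+\frac{\tau^3}{12}|w_1|^2\ge\frac{\tau^3}{48},\qquad \int_0^\tau|\varrho|^2ds\le\frac{\tau^5}{20}\le\frac{\tau^3}{320}.$$

The triangle inequality gives $\|w\|_{L^2(0,\tau)}\ge\tau^{3/2}/12$. By (7), the loss of squared norm is at least $\tau^3/72$. The loss is non-decreasing in $\tau$, which covers the case $\tau>1/4$. ∎

### B.2 From real energies to friction

If $G$ is Hermitian, $Q$ is an orthogonal projector and $\tau\ge0$, then $e^{-i\tau(G+zQ)}$ is entire in $z$. It is a contraction for $\operatorname{Im}z\le0$, because the Hermitian part of its exponent is $\tau(\operatorname{Im}z)Q\preceq0$. Every forward query inherits both properties.

The next lemma uses the classical device, familiar from proofs of Kolmogorov's inequality for conjugate functions, of taking a fractional power of a function with positive real part. Related bounds are used for passive systems (Bernland et al., 2011).

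**Lemma 2.** *Let $f$ be holomorphic in the open lower half-plane and continuous on its closure, with $|f|\le1$.*

1. *If $\operatorname{Re}(1-f)\ge\delta$ on $[-1,1]$, then $\operatorname{Re}(1-f(-i))\ge\delta/2$.*
2. *If $|1-f|\le\delta$ on $[-1,1]$, then $|1-f(-i)|\le8\delta$.*

*Proof.* The value at $-i$ of a bounded harmonic function is the integral of its boundary values against $dx/(\pi(1+x^2))$. This measure gives mass $1/2$ to $[-1,1]$. The first claim follows because $\operatorname{Re}(1-f)\ge0$.

For the second claim, let $\nu>0$ and $h=(1+\nu-f)^{-1/2}$, with the principal branch. This function is bounded and holomorphic, and $|\arg h|\le\pi/4$. Thus $\operatorname{Re}h\ge|h|/\sqrt2$ everywhere, and

$$|h(-i)|\ge\operatorname{Re}h(-i)\ge\frac{1}{2\sqrt2}(\delta+\nu)^{-1/2}.$$

Therefore $|1+\nu-f(-i)|\le8(\delta+\nu)$. Let $\nu\to0$. ∎

## C ADDITIONAL DERIVATIONS FOR SECTION 3

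The upper bounds follow from Proposition 1. For the lower bounds, we rescale time. An algorithm for terms of norm at most one and time $t$ is also an algorithm for terms of norm at most three and time $t/3$, once its durations are divided by three. We use this normalization throughout the appendix.

### C.1 Proof of Theorem 1

Consider an algorithm with $q$ queries and error $\varepsilon$. We may assume $q\le\lambda^{3/2}\varepsilon^{-1/2}$.

**The instances.** Let $M=\lceil4(\lambda/\varepsilon)^3\rceil$, so that $2q/\sqrt M\le\varepsilon$ and $2(M+1)\le D$. Embed $\mathbb C^2\otimes\mathbb C^{M+1}$ in $\mathbb C^D$, with all terms equal to zero on the complement. Write $B_m=I\otimes|m\rangle\langle m|$ for $m=0,\dots,M$.

Let $K'=2\lfloor K/2\rfloor$. For $m\ge1$ and $z,y\in[-1,1]$, define

$$H_k=(-1)^{k+1}X\otimes I+(zP+yI)\otimes|m\rangle\langle m|,\qquad k\le K', \tag{8}$$

and put $H_K=0$ if $K$ is odd. For the last statement of the theorem, take instead $K'=1$ in (8), together with the known term $H_2=-X\otimes I$.

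In both cases, evolutions under known terms can be absorbed into the $V_j$, so the queries involve only $k\le K'$. The sum of all terms is $K'(zP+yI)\otimes|m\rangle\langle m|$. Put $\mu=K't/3\ge\lambda/6$. The target unitary fixes $|0,0\rangle$ and multiplies $|0,m\rangle$ by $e^{-i\mu y}$.

Let $\alpha(z,y)$ and $\beta(z,y)$ be the final vectors of the algorithm on the inputs $|0,0\rangle\otimes\omega$ and $|0,m\rangle\otimes\omega$. Let $R=|0,0\rangle\langle0,m|\otimes I$. Applying (3) to $Y=|0,m\rangle\langle0,0|$ gives

$$\big|e^{i\mu y}\langle\alpha(z,y),R\beta(z,y)\rangle-1\big|\le\varepsilon. \tag{9}$$

**A fixed reference vector.** We use the hybrid argument of Bennett et al. (1997). The run that produces $\alpha_*=\alpha(0,0)$ does not depend on $m$. Let $\alpha_*^j$ be its state before query $j$. Changing $(z,y)$ changes a query only on the range of $B_m$. Replacing the queries one at a time therefore gives, for all real $z,y$,

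$$\|\alpha(z,y)-\alpha_*\|\le2\sum_{j=1}^q\|B_m\alpha_*^j\|.$$

Since $\sum_{m=1}^M\|B_m\alpha_*^j\|\le\sqrt M$, there is an $m\ge1$ for which the right-hand side is at most $2q/\sqrt M\le\varepsilon$. Fix this $m$, and let $\chi=R^\dagger\alpha_*$. Then $\|\chi\|\le1$.

**Continuation to friction.** For $y\in[-1,1]$, define $f_y(z)=e^{i\mu y}\langle\chi,\beta(z,y)\rangle$, now for complex $z$. By Appendix B.2, this function is entire and bounded by one in the lower half-plane. By (9) and the choice of $m$, we have $|1-f_y|\le2\varepsilon$ on $[-1,1]$. Lemma 2 gives $|1-f_y(-i)|\le16\varepsilon$.

Write $\beta_y=\beta(-i,y)$. Since $\|\chi\|\le1$ and $\|\beta_y\|\le1$, it follows that

$$1-\|\beta_y\|^2\le32\varepsilon,\qquad\|\beta_0-\chi\|^2\le32\varepsilon,$$

and hence

$$\big|\langle\beta_0,\beta_y\rangle-e^{-i\mu y}\big|\le\sqrt{32\varepsilon}+16\varepsilon. \tag{10}$$

**The dissipation budget.** Let $O_j$ now denote query $j$ at $(z,y)=(-i,0)$, and let $\Pi^j_{k,\tau}$ be its projectors. Define

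$$T_j=\sum_{k,\tau}\tau\,B_m\otimes\Pi^j_{k,\tau},\qquad\Delta_j=I-O_j^\dagger O_j .$$

The operator $T_j$ commutes with $O_j$ and $\Delta_j$, and query $j$ at $(-i,y)$ equals $O_je^{-iyT_j}$. Applying Lemma 1 on the range of each $B_m\otimes\Pi^j_{k,\tau}$ gives $\Delta_j\succeq c_0\min(T_j,1)^3$. Both sides vanish on the complement of the range of $B_m$.

Let $\beta_y^j$ be the state before query $j$ in the run that produces $\beta_y$. The losses of squared norm telescope, so

$$c_0\sum_j\big\langle\beta_y^j,\min(T_j,1)^3\beta_y^j\big\rangle\le\sum_j\langle\beta_y^j,\Delta_j\beta_y^j\rangle=1-\|\beta_y\|^2\le32\varepsilon. \tag{11}$$

**The required phase.** Now fix $y=\min(1,1/\mu)$, so that $\mu y\in[1/6,1]$. Telescoping the overlap of the runs with parameters $0$ and $y$ gives

$$1-\langle\beta_0,\beta_y\rangle=\sum_j\Big\langle\beta_0^j,\big[(I-e^{-iyT_j})+\Delta_je^{-iyT_j}\big]\beta_y^j\Big\rangle .$$

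We apply Cauchy–Schwarz on each eigenspace of $T_j$, followed by $ab\le(a^2+b^2)/2$. This yields

$$|1-\langle\beta_0,\beta_y\rangle|\le\frac12\sum_{x\in\{0,y\}}\sum_j\Big\langle\beta_x^j,\big[\min(yT_j,2)+\Delta_j\big]\beta_x^j\Big\rangle .$$

For all $\theta>0$ and $\tau\ge0$,

$$\min(y\tau,2)\le y\theta+\big(y\theta^{-2}+2\big)\min(\tau,1)^3,$$

as one checks in the cases $\tau\le\theta$, $\theta<\tau\le1$ and $\tau>1$. Using (11) for both runs, we obtain

$$|1-\langle\beta_0,\beta_y\rangle|\le qy\theta+\big(y\theta^{-2}+2\big)\frac{32\varepsilon}{c_0}+32\varepsilon. \tag{12}$$

On the other hand, $|1-e^{-i\mu y}|\ge3\mu y/4$. Choose $\varepsilon_0$ so small that

$$\sqrt{32\varepsilon}+48\varepsilon+64\varepsilon/c_0\le1/24\le\mu y/4 .$$

Combining (10) and (12) and dividing by $y$ gives

$$\frac\mu2\le q\theta+\frac{32\varepsilon}{c_0\theta^2}\qquad\text{for every }\theta>0 .$$

This excludes $q=0$. Taking $\theta=\mu/(4q)$ gives $q^2\ge c_0\mu^3/(2048\,\varepsilon)$. Since $\mu\ge\lambda/6$, the theorem follows. ∎

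### C.2 Proof of Theorem 2

Consider a forward product formula of length $q$ and error $\varepsilon$. Let $T=\sum_j\tau_j$ be the total duration of its random schedule, and put $\mu=\lambda/3$. We work on the orthogonal sum of two lines, spanned by $|*\rangle$ and $|0\rangle$, and a copy of $\mathbb C^K$ with projector $Q$. All terms will annihilate $|*\rangle$, and we apply (3) to $Y=|0\rangle\langle*|$.

**Most schedules are long.** Take $H_k=y|0\rangle\langle0|$ for every $k$, with $y=\min(1,1/\mu)$, so that $\mu y\in[1/3,1]$. Then (3) gives

$$\mathbb E\big[1-\cos(y(\mu-T))\big]\le\varepsilon .$$

When $T<\mu/2$, the integrand is at least $1-\cos(1/6)$. Hence $\Pr(T\ge\mu/2)\ge1/2$ if $\varepsilon_0$ is small.

**Some long schedule dissipates little.** Let $e_1,\dots,e_K$ be the standard basis of $\mathbb C^K$, and put $v_k=e_k-K^{-1}\sum_le_l$. Take

$$H_k=|0\rangle\langle v_k|+|v_k\rangle\langle0|+zQ .$$

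The terms sum to $KzQ$, which annihilates $|0\rangle$. Let $U(z)$ be the random product of the matrices $e^{-i\tau_jH_{k_j}}$, and let $f(z)=\mathbb E\langle0|U(z)|0\rangle$.

By Appendix B.2 and dominated convergence, $f$ satisfies the hypotheses of Lemma 2. By (3), $|1-f|\le\varepsilon$ on $[-1,1]$. Thus $|f(-i)|\ge1-8\varepsilon$, and the loss $\ell=1-\|U(-i)|0\rangle\|^2\ge0$ has mean at most $16\varepsilon$. We can therefore fix a schedule with

$$T\ge\mu/2=\lambda/6,\qquad\ell\le32\varepsilon<1/64 .$$

Follow this schedule in continuous time at $z=-i$. Let $v(s)$ be the vector $v_k$ of the term that is active at time $s$. The state is $u(s)|0\rangle-iw(s)$, where $u\in\mathbb R$ and $w\in\mathbb R^K$ satisfy

$$u'=-v\cdot w,\qquad w'=uv-w,\qquad u(0)=1,\qquad w(0)=0 .$$

In particular, $\ell=2\int_0^T|w|^2ds$ and $|w'|\le2$.

If $|w(a)|\ge1/2$ at some time $a$, then $a\ge1/4$ and $|w|\ge1/4$ on $[a-1/8,a]$. This would force $\ell\ge1/64$. So $|w|<1/2$ throughout, and $u^2\ge1-\ell-1/4\ge1/4$.

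**A window with few terms must dissipate.** Let $1\le n\le K/2$ be an integer. Consider a window $[a,a+h]$ with $0<h\le1$, during which at most $n$ different terms are active. Write $\|\cdot\|_2$ for the $L^2$ norm on this window, and put $S(s)=\int_a^sv$. Then

$$w(s)-w(a)-u(a)S(s)=\int_a^s(u-u(a))\,v-\int_a^sw .$$

We have $|u-u(a)|\le\int_a^{a+h}|w|\le\|w\|_2$ on the window. The right-hand side is therefore bounded pointwise by $2\|w\|_2$, and $\|w(a)+u(a)S\|_2\le3\|w\|_2$. Since $u(a)^2\ge1/4$,

$$36\|w\|_2^2\ge\min_{b\in\mathbb R^K}\|S-b\|_2^2=\frac1{2h}\iint|S(s)-S(s')|^2\,ds\,ds' .$$

Let $x_k$ be the time spent on term $k$ between $s$ and $s'$. At most $n$ of these numbers are non-zero, and they sum to $|s-s'|$. Hence

$$|S(s)-S(s')|^2=\sum_kx_k^2-\frac{(s-s')^2}{K}\ge\frac{(s-s')^2}{2n}.$$

Since $\iint(s-s')^2=h^4/6$, the loss $2\|w\|_2^2$ in this window is at least $h^3/(432n)$.

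**Summing over windows.** Cut $[0,\lambda/6]$ after every $n$-th exponential and at every integer. This gives at most $q/n+2\lambda$ windows of the above kind. By convexity of $h\mapsto h^3$,

$$\varepsilon\ge\frac{c\,\lambda^3}{n\,(q/n+\lambda)^2}.$$

If $q<\lambda$, the choice $n=1$ contradicts $\varepsilon\le\varepsilon_0$ for small $\varepsilon_0$. Otherwise, take $n=\lfloor\min(K/2,q/\lambda)\rfloor\ge1$. Then $q/n\ge\lambda$, and

$$\varepsilon\ge c\,\frac{n\lambda^3}{q^2}\ge c\min\Big\{\frac{K\lambda^3}{q^2},\ \frac{\lambda^2}{q}\Big\}.$$

Solving for $q$ proves the theorem. ∎

## D ADDITIONAL DERIVATIONS FOR SECTION 4

### D.1 Proof of Theorem 3

We write one forward step as the Cayley transform of a nearby Hamiltonian. We then implement the continuous evolution for that Hamiltonian by reusing a catalyst, as in Belovs and Yolcu (2023). Cayley transforms and catalysts are also combined by Chen et al. (2026), who work with block-encoding oracles.

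**A nearby Hamiltonian.** Let $\eta=(\delta/t)^{1/2}\le1$ and $\tilde H=(2/\eta)\tan(\eta H/2)$. Then

$$\|\tilde H-H\|\le\eta^2/8,\qquad e^{-i\eta H}\big(I+i\eta\tilde H/2\big)=I-i\eta\tilde H/2. \tag{13}$$

Let $\varphi_H(s)$ solve (4) with $\tilde H$ in place of $H$. Duhamel's formula gives $\|\varphi_H(t)-\psi(t)\|\le t\eta^2/8=\delta/8$.

**The catalyst.** Define $\kappa_H\in\mathbb C^D\otimes L^2([0,t];\mathcal W)$ by

$$\kappa_H(s)=\eta^{-1/2}\big[(I+i\eta\tilde H/2)\otimes\Pi\big]\varphi_H(s).$$

It satisfies $\|\kappa_H\|^2\le2t/\eta$. For any two Hamiltonians $H,G$ of norm at most one, (13) gives

$$\langle e^{-i\eta H}\kappa_H,e^{-i\eta G}\kappa_G\rangle-\langle\kappa_H,\kappa_G\rangle=\int_0^ti\big\langle\varphi_H,[(\tilde H-\tilde G)\otimes\Pi]\varphi_G\big\rangle\,ds .$$

The integrand is the derivative of $\langle\varphi_H(s),\varphi_G(s)\rangle$, since the control cancels. The right-hand side thus equals $\langle\varphi_H(t),\varphi_G(t)\rangle-1$. Consequently, the assignment

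$$\psi_0\oplus e^{-i\eta H}\kappa_H\ \longmapsto\ \varphi_H(t)\oplus\kappa_H \tag{14}$$

preserves all inner products as $H$ varies. It extends to an isometry between the two closed spans. We add an auxiliary summand $\mathbb C^D\otimes\ell^2$, so that both spans have infinite codimension. The isometry then extends to a unitary $\Gamma$ that does not depend on $H$.

**The algorithm.** Take as workspace the direct sum of $q$ copies of $\mathcal W$, the space $L^2([0,t];\mathcal W)$, and $\ell^2$. Round $j$ first makes a query, with duration $\eta$ on the $L^2$ summand and duration zero elsewhere. It then applies $\Gamma$ to copy $j$ and the last two summands. By (14), the $q$ rounds map

$$q^{-1/2}\big(\psi_0^{\oplus q}\oplus\kappa_H\big)\quad\text{to}\quad q^{-1/2}\big(\varphi_H(t)^{\oplus q}\oplus\kappa_H\big).$$

The algorithm starts instead from the known unit vector $q^{-1/2}\psi_0^{\oplus q}$. By unitarity, it ends within distance $2\|\kappa_H\|/\sqrt q$ of $q^{-1/2}\varphi_H(t)^{\oplus q}$. The latter vector is $\varphi_H(t)$ tensored with a uniform superposition of the copy label.

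For $q=\lceil32t/(\eta\delta^2)\rceil$, this distance is at most $\delta/2$. The total error is below $\delta$, and $q=\mathcal O(t^{3/2}\delta^{-5/2})$. ∎

### D.2 Proof of Theorem 4

**Upper bounds.** We use the search algorithm of Farhi and Gutmann (1998). Let $F\subseteq\{1,\dots,M\}$ have size $n\ge4$, and let $\xi$ be the uniform unit vector on $F$. Start from $|0\rangle\otimes\xi$, apply the control

$$A=-X\otimes I+I\otimes\xi\xi^\dagger$$

for time $\pi\sqrt n/2$, and report a defect if the system is not found in its initial state.

Suppose that the defect lies in $F$. On $|0\rangle\otimes\mathbb C^M$, the operator $H+A$ acts as $|m\rangle\langle m|+\xi\xi^\dagger$, for every $z$. The return amplitude at time $s$ is

$$e^{-is}\big(\cos(s/\sqrt n)-in^{-1/2}\sin(s/\sqrt n)\big),$$

whose modulus at the final time is $n^{-1/2}\le1/2$. If $F$ contains no defect, the state changes only by a phase. Taking $n=M$ proves the first statement.

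Now apply (6) with $B=H$, using $r=\lceil C_1n^{3/4}\rceil$ equal steps. For large $C_1$, the error is at most $1/20$, so a defect in $F$ is missed with probability at most $(11/20)^2<1/3$. If $F$ contains no defect, then $H$ and $A$ commute on the invariant subspace $\mathbb C^2\otimes\mathbb C^F$. The splitting is then exact, and no defect is reported. Taking $n=M$ gives $\mathcal O(M^{3/4})$ queries.

Each of these queries has duration at least $c_1n^{-1/4}$, for an absolute constant $c_1\le1$. Put $\theta_0=c_1/\sqrt2$. If $\theta\le c_1M^{-1/4}$, the preceding algorithm respects the minimum duration and has total time $\mathcal O(\sqrt M)$. Otherwise, let $n=\lfloor(c_1/\theta)^4\rfloor\ge4$, cover $\{1,\dots,M\}$ by $\lceil M/n\rceil$ sets of size $n$, and test each set. The total time is $\mathcal O(M/\sqrt n)=\mathcal O(M\theta^2)$.

**Lower bounds.** After continuation to $z=-i$, the argument is in the spirit of the faulty-oracle bound of Regev and Schiff (2008).

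Consider a successful algorithm with $q$ queries, after deleting those whose only duration is zero. Let $\psi$ be its final state when there is no defect, and let $\varphi_m(z)$ be its final state for the defect $(m,z)$. Put $f_m(z)=\langle\psi,\varphi_m(z)\rangle$.

For $z\in[-1,1]$, the two states have trace distance at least $1/3$. Hence $|f_m(z)|\le\sqrt{8/9}\le17/18$ there. The first part of Lemma 2 gives

$$|1-f_m(-i)|\ge1/36\qquad\text{for every }m. \tag{15}$$

Let $\psi^j$ be the state before query $j$ in the run without a defect. Let $\varphi_m^j$ be the corresponding state in the run with parameters $(m,-i)$. With $B_m=I\otimes|m\rangle\langle m|$ and $\bar\tau=\min(\tau,1)$, define

$$a_{mj\tau}=\|(B_m\otimes\Pi^j_\tau)\psi^j\|,\qquad b_{mj\tau}=\|(B_m\otimes\Pi^j_\tau)\varphi_m^j\| .$$

The states have norm at most one, and each damped run loses at most all of its squared norm. Together with Lemma 1, this gives

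$$\sum_{m,\tau}a_{mj\tau}^2=1,\qquad\sum_{m,\tau}b_{mj\tau}^2\le M\quad\text{for each }j,\qquad\sum_{m,j,\tau}\bar\tau^3b_{mj\tau}^2\le\frac M{c_0}. \tag{16}$$

The queries of the two runs agree outside the range of $B_m$. On that range, Duhamel's formula and contractivity give

$$\big\|I-e^{i\tau X}e^{-i\tau(X+I-iP)}\big\|\le\min(\sqrt2\,\tau,2)\le2\bar\tau .$$

Telescoping the overlap therefore yields $|1-f_m(-i)|\le2\sum_{j,\tau}\bar\tau\,a_{mj\tau}b_{mj\tau}$. Summing over $m$ and using (15),

$$\frac M{72}\le\sum_{m,j,\tau}\bar\tau\,a_{mj\tau}b_{mj\tau}. \tag{17}$$

Fix $\theta\in(0,1]$. For the terms with $\tau<\theta$, apply Cauchy–Schwarz with the first two relations in (16). For the terms with $\tau\ge\theta$, use $\bar\tau\le\theta^{-1/2}\bar\tau^{3/2}$ and apply Cauchy–Schwarz with the first and third relations. We obtain

$$\frac M{72}\le\theta q\sqrt M+\Big(\frac{qM}{c_0\theta}\Big)^{1/2}. \tag{18}$$

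With $\theta=M^{-1/4}$ and $x=qM^{-3/4}$, this reads $1/72\le x+(x/c_0)^{1/2}$. Hence $q\ge cM^{3/4}$, which completes the second statement.

For the third statement, let $T$ be the total evolution time, and let $\theta$ be the minimum allowed non-zero duration. The first two relations in (16) bound the right-hand side of (17) by $T\sqrt M$, so $T\ge\sqrt M/72$. Moreover, the terms with $\tau<\theta$ now vanish, so (18) holds without its first summand. This gives $q\ge cM\theta$, and therefore $T\ge q\theta\ge cM\theta^2$. ∎
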